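\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Memory effects and the dynamical threshold of RandomWalkSAT at large $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The RandomWalkSAT procedure is analyzed rigorously on random $K$-SAT instances with $N$ variables and $\alpha N$ clauses, for every sufficiently large fixed $K$ and $N\to\infty$. The cross-over from linear to exponential resolution times is shown to take place within the window $\alpha=\frac{2^K}{K}\big(1+\frac1{2K}\pm\frac{(\ln K)^C}{K^2}\big)$, where $C$ is an absolute constant. Below the window a solution is found, with high probability, after a linear number of flips, which is calculated up to an error $O(N/(K\ln K))$. Above it, more than $\exp(N/K^6)$ flips are needed. The term $1/(2K)$ is a memory effect, absent from the Markovian prediction $(2^K-1)/K$ of Semerjian and Monasson. For $\alpha\le 2^K(\ln K)^3/K$, the number of violated clauses is followed through the initial relaxation and along the metastable plateau, up to exponentially large times.
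\end{abstract}

\maketitle

\section{Introduction}

A local search procedure running on a random combinatorial problem is a stochastic dynamics in a quenched environment. It keeps returning to constraints that it has already met, and its past biases what it finds there. Statistical physics usually handles this difficulty by closing the evolution equations on a few observables, which amounts to erasing the memory of the process. One would like to know when such a closure is right, and what the first correction to it is.

RandomWalkSAT~\cite{papa} is the simplest procedure for which these questions arise. Semerjian and Monasson~\cite{sm}, and Barthel, Hartmann and Weigt~\cite{bhw}, found two regimes on random $K$-SAT instances. When the ratio $\alpha$ of clauses per variable is small, the search relaxes to a solution in linear time. Beyond a dynamical threshold $\alpha_d$, it stays on a plateau of positive energy for an exponentially long time. The Markovian approximation of~\cite{sm} gives $\alpha_d=(2^K-1)/K$. It was conjectured there to become exact as $K\to\infty$, and the construction of a large $K$ expansion around it was left open. The rigorous bounds that we know of~\cite{cf,chh} differ by a factor of order $\ln^2K$.

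In this paper we establish both the leading term and the first correction. For $K$ large enough,
\begin{equation}\label{main}
\alpha_d=\frac{2^K}{K}\left(1+\frac1{2K}+O\Big(\frac{(\ln K)^C}{K^2}\Big)\right),
\end{equation}
in the sense that resolution is linear below this window and exponential above it. The Markovian value is thus asymptotically correct, but too small by about $2^{K-1}/K^2$ clauses per variable.

Section~\ref{sec_def} recalls what is known and states the results. In Section~\ref{sec_frames} we describe the search over linear times by generating the formula as it is explored. The evolution equation for the number of violated clauses is derived in Section~\ref{sec_evol}, and extended to exponential times in Section~\ref{sec_plateau}. Open questions are listed in Section~\ref{sec_conclu}. The estimates which rule out traps and long-term memory are proved in the appendices.

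\section{Definitions, known results and phenomenology}
\label{sec_def}

\subsection{The problem and the procedure}

A random instance has $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause is the OR of $K$ literals, with uniform signs, on a uniform set of $K$ distinct variables called its support. ``With high probability'' refers to $N\to\infty$ at fixed $K$ and $\alpha$, and includes the random choices of the procedure.

RandomWalkSAT starts from a uniform configuration $\sigma_0$. At step $t\ge1$ it selects a uniform clause $a_t$ among those violated by $\sigma_{t-1}$, and flips a uniform variable $i_t$ of $a_t$ to obtain $\sigma_t$. We write $U_t$ for the number of clauses violated by $\sigma_t$. The search ends at the first time $T_{res}\le\infty$ at which $U_t=0$. The natural rescaled quantities are
\begin{equation}
c=\frac{\alpha K}{2^K},\qquad \delta_t=\frac{K\,U_t}{N};
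\end{equation}
$c$ is the ratio $\alpha^*$ of~\cite{sm}.

\subsection{Known results}

Alekhnovich and Ben-Sasson proved linear time resolution for $K=3$ and $\alpha<1.63$~\cite{ab}. For $K=2$, linear time holds throughout $\alpha<1$~\cite{two}. At large $K$, linear time was obtained for $c=O(1/K)$ in~\cite{cffkv}, and then for $c\le1/25$ by Coja-Oghlan and Frieze~\cite{cf}.

In the other direction, Coja-Oghlan, Haqshenas and Hetterich~\cite[Theorem 1.2]{chh} proved that there is a constant $c_0$ such that, for $c\ge c_0\ln^2K$ and with high probability over the formula, $\lceil\exp(N/K^2)\rceil$ flips find a solution with probability at most $\exp(-N/K^2)$. Their clauses are made of independent literals. Our ensemble is theirs conditioned on the absence of repeated variables within clauses, an event whose probability stays bounded away from zero, so the result holds here too. Instances are satisfiable with high probability up to $c\simeq K\ln2$~\cite{ap}, far beyond the window (\ref{main}).

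On the heuristic side, the large $K$ predictions of~\cite{sm} read $\delta_t\simeq c-1+e^{-Kt/N}$ and, for $c<1$, $T_{res}\simeq-(N/K)\ln(1-c)$. Finer closures for focused local search have been studied numerically, see~\cite{bhw,cme}. We are not aware of an earlier derivation of the term $1/(2K)$.

\subsection{The two regimes at order $1/K$}

Let
\begin{equation}
c_K=1+\frac1{2K},\qquad \eps=c-c_K,\qquad \ell=\lceil\ln K\rceil,\qquad
h(t)=|c-1|+\max\Big(e^{-Kt/N},\frac1K\Big).
\end{equation}

\begin{theorem}\label{th1}
There are absolute constants $C,K_0$ such that the following holds with high probability for every $K\ge K_0$ and $\alpha>0$.
\begin{itemize}
\item If $c\le c_K-(\ln K)^C/K^2$, then
\[
T_{res}=\frac NK\left[-\ln\Big(1-\frac c{c_K}\Big)+O\Big(\frac1{\ln K}\Big)\right],
\]
with an absolute implied constant.
\item If $c\ge c_K+(\ln K)^C/K^2$, then $T_{res}>\exp(N/K^6)$.
\end{itemize}
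\end{theorem}

At the Markovian threshold $\alpha=(2^K-1)/K$, for instance, the resolution time does not diverge: it is close to $(N/K)\ln(2K)$. Theorem~\ref{th1} will follow from a description of the whole trajectory.

\begin{theorem}\label{th2}
There are absolute constants $C_1,K_0$ such that, for $K\ge K_0$ and $0<c\le\ell^3$, with high probability
\begin{equation}\label{traj}
\Big|\delta_t-\eps-c_K\,e^{-Kt/N}\Big|\le\frac{\ell^{C_1}}K\,h(t)
\qquad\text{for all } t\le\min\big(T_{res},e^{N/K^6}\big).
\end{equation}
\end{theorem}

\subsection{Origin of the correction}

The following picture is not used in the proofs, but explains their organization. A typical flip repairs the selected clause, repairs $\delta$ others by accident, and breaks a family of new clauses whose size is Poisson with mean $c$. This gives the Markovian drift $c-1-\delta$.

A fraction of order $1/K$ of the steps flip a variable for the second time, and memory then acts in two ways. First, part of the clauses that could be broken are known to be absent, while the clause that caused the first flip may be broken again. These contributions are in the ratio $c$ to $1$, and cancel near $c=1$. Secondly, when a member of a family is selected, the flip that broke it is undone with probability $1/K$. All its siblings that are still violated are then repaired for free. Each pair of siblings has one such chance, and a flip creates $c^2/2$ pairs on average. The drift near $c=1$ is therefore $c-1-\delta-1/(2K)$.

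\section{Description of the search over linear times}
\label{sec_frames}

\subsection{Scales and conventions}

From now on $K$ is large, $c\le\ell^3$, and $N$ is large given $K$ and $\alpha$. We write $\tO(x)$ for a quantity bounded in absolute value by $\ell^Cx$, with some absolute constant $C$. We set $m=\ell^2$, $D=\ell^{10}$, $\beta=2^{-100}$ and
\begin{equation}
W=\Big\lceil\frac{\ell^4N}K\Big\rceil,\quad J=2\ell^2+4,\quad T=JW\le\frac{3\ell^6N}{K},\quad
n_2=\frac N{K^2},\quad n_3=\frac N{K^3},\quad E=\frac N{K^5}.
\end{equation}
The function $h$ is non-increasing, at least $1/K$, and constant for $t\ge W$. It satisfies $h(s)e^{-K(t-s)/N}\le h(t)$ for $s\le t$.

Call a formula {\em good} if any $z\le\beta N/K$ of its clauses contain at least $0.95Kz$ distinct variables, and no variable appears in more than $\sqrt N$ clauses. A random instance is good with high probability (Appendix~\ref{app_static}). For events of exponentially small probability we use the Poisson ensemble, in which $M$ is Poisson with mean $\alpha N$. Going back to fixed $M$ multiplies probabilities by $O(\sqrt N)$.

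Suppose that, given the information available before it is drawn, $\xi_t$ is a Poisson variable or a sum of independent $[0,1]$-valued variables, with conditional mean $\mu_t$. We call $\sum\mu_t$ the compensator of $\sum\xi_t$. Then $\exp\sum(\theta\xi_t-(e^\theta-1)\mu_t)$ is a supermartingale. Taking $\theta=\pm1$, each of
\begin{equation}\label{conc1}
\sum\xi_t\le2\sum\mu_t+z,\qquad\qquad\sum\mu_t\le2\sum\xi_t+2z
\end{equation}
holds with probability at least $1-e^{-z}$, for a given starting time and all end times. Taking $\theta=\pm K^{-2}$ gives, with probability at least $1-2e^{-E}$,
\begin{equation}\label{conc2}
\Big|\sum(\xi_t-\mu_t)\Big|\le K^{-2}\sum\mu_t+n_3 .
\end{equation}

\subsection{Progressive generation of the formula}

A {\em frame} is a run of at most $T$ steps on a formula which is generated along the way, by the method of deferred decisions (used for this procedure in~\cite{cf}). After the flip of $i_t$, a batch of {\em candidates} is drawn, in Poisson number of mean $c$. Each candidate carries a uniform ordered $K$-tuple of distinct variables. Its support is that tuple, with the last entry replaced by $i_t$ if $i_t$ is not already present. Its signs are such that $\sigma_t$ violates it. The candidate is discarded if some $\sigma_u$ with $u<t$ also violates it. Otherwise it is {\em born} and joins the formula. Then $i_t$ is its {\em birth variable}, and its other variables are {\em hidden}.

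There are two kinds of frames.
\begin{itemize}
\item In the first kind, $\sigma_0$ is arbitrary. A Poisson number, of mean $cN/K$, of clauses violated by $\sigma_0$ are born at time $0$. They have uniform tuples, and all their variables are hidden. Batches are drawn at all steps $t\ge1$. This reproduces exactly the search in the Poisson ensemble.
\item In the second kind, an arbitrary list $\mathcal O$ of at most $K^6N$ clauses is given, together with the first $W$ steps of a run on $\mathcal O$. Batches are drawn at steps $t>W$ only. In these frames $h$ stands for the constant $|c-1|+1/K$.
\end{itemize}
Clauses born at time $0$ are counted among the candidates. The batch sizes and tuples can be drawn in advance; we call them the {\em array}. The first $K-1$ entries of a tuple form its {\em core}, which always lies in the support. Members of $\mathcal O$ are given arbitrary cores of $K-1$ of their variables.

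A step is a {\em first flip} if its variable has not been flipped before in the frame, and a {\em reflip} otherwise. Time is divided into blocks $(jW,(j+1)W]$. A run is {\em regular} at a time $t$ of such a block if
\begin{itemize}
\item[(R1)] at most $\ell^{20}n_2$ steps of $(jW,t]$ flip a variable already flipped in this block or in the $J-1$ preceding ones;
\item[(R2)] at most $(c+0.1)W$ distinct clauses are violated during $[jW,t]$;
\item[(R3)] $\delta_t\le4h(t)$.
\end{itemize}
At time $0$ only (R3) is required. A frame is stopped at the first time $\tau$ at which $U_t=0$, regularity fails, or $t=T$. It therefore contains $\tO(n_2)$ reflips. Two elementary facts will be used repeatedly.

First, a clause repaired by a flip cannot be violated again until the same variable is flipped again. A step that makes a previously violated clause violated again, a {\em revival}, is thus a reflip. Moreover, mapping a step to the next flip of its variable is injective. Hence, in any time interval, the number of steps exceeds the number of distinct selected clauses by at most the number of reflips.

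Secondly, let $\mathcal X$ be the event that the clauses violated up to time $\tau$ form a good formula. On $\mathcal X$ a step breaks at most $\sqrt N$ clauses. So (R2) and (R3) remain true at $\tau\ge1$ up to $\sqrt N$ clauses, and at most $N$ clauses are violated in the frame.

We say that a statement holds {\em with overwhelming probability} (w.o.p.) if the probability that it fails while $\mathcal X$ occurs is at most $N^{O(1)}e^{-E}$, uniformly in the prescribed data. The aim of Sections~\ref{sec_frames} and~\ref{sec_evol} is the following result.

\begin{proposition}\label{prop}
There is an absolute constant $C_0$ such that, w.o.p.:
\begin{itemize}
\item[(a)] in a frame of the first kind, (R1), (R2) and the bound (\ref{traj}), with $C_1=C_0$, hold at all times $t\le\tau$;
\item[(b)] in a frame of the second kind, (R1), (R2) and $|\delta_t-\eps|\le\ell^{C_0}h/K$ hold at all times $t\in(T-W,\tau]$.
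\end{itemize}
\end{proposition}

\subsection{Law of the hidden variables}

The {\em record} of a frame consists of the prescribed data, the steps $(a_t,i_t)$, and the times at which each born clause is violated. Born clauses appear in it only through labels, given in order of birth. We may also add to the record everything that happened up to some fixed time, and consider only the clauses born later. A born clause is {\em plain} at time $t$ if it was born at a first flip or at time $0$, and has been violated ever since.

\begin{lemma}\label{lem_law}
Given the record up to time $t$, the supports of the born clauses are independent, each being uniform among those which reproduce its times of violation. For clauses other than $a_{t+1}$, this remains true given $a_{t+1}$ and $i_{t+1}$. The hidden variables of a plain clause born at time $u$ form a uniform subset, of the appropriate size, of the variables not flipped during $[u,t]$.
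\end{lemma}

{\em Proof.} Given the sequence of configurations so far, the clauses born at step $u$ form a Poisson process with constant intensity on the clauses first violated at $u$. The choices of the procedure have probability $\prod_u(KU_{u-1})^{-1}$, which depends on the record only. So all assignments of supports compatible with the record are equally likely, and compatibility is a separate condition on each clause. The choice of $i_{t+1}$ involves only the support of $a_{t+1}$. Finally, a clause born at a first flip was automatically satisfied at all earlier times, through its birth variable. The only condition on a plain clause is then that none of its variables has been flipped since its birth. $\square$

\subsection{Rarity of repetitions}

The array is controlled by the next lemma, proved in Appendix~\ref{app_static}.

\begin{lemma}\label{lem_deg}
W.o.p.\ there are at most $2\ell^3T$ candidates; the batches of size larger than $D$ at steps $t\ge1$ contain at most $2E$ candidates in total; and, for every set $A$ of variables, the tuples of the candidates have at most $D|A|+2E$ entries in $A$.
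\end{lemma}

We assume these properties from now on. Let $f_I(A)$ be the number of steps of an interval $I$ that flip a variable of $A$. Counting hidden variables and birth variables separately,
\begin{equation}\label{inc}
\#\{(i,a):\ i\in A,\ i\in a,\ a\text{ born in }I\}\le D|A|+Df_I(A)+4E\le2D|A|+\tO(n_2).
\end{equation}
In particular only $\tO(n_2)$ born clauses contain a reflipped variable. There are at most $K^7N$ candidates and members of $\mathcal O$ altogether, so for $y\ge n_3/m$
\begin{equation}\label{entropy}
\text{the number of sets of at most $y$ of them is }e^{O(\ell y)}.
\end{equation}

Fix times $s\le r$. In a frame of the second kind, call {\em old} the members of $\mathcal O$ and the clauses born up to time $s$. In the first kind no clause is old. A step $t\in(r,\tau]$ is {\em ordinary} if $a_t$ is not old and has been selected fewer than $m$ times during $(r,t-1]$. Let $A_t$ be increasing sets of variables, determined by the array and the run up to time $t$. By (\ref{inc}),
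\begin{equation}\label{expo}
\sum_{t\ \rm ordinary}\frac{|a_t\cap A_{t-1}|}K\le\frac{2mD}K|A_\tau|+\tO(n_3).
\end{equation}
Given the array and the past, $i_t$ is uniform in $a_t$. Hence (\ref{conc1}) gives, except with probability $e^{-z}$ conditionally on the array,
\begin{equation}\label{spread}
\#\{t\text{ ordinary}:\ i_t\in A_{t-1}\}\le\frac{4mD}K|A_\tau|+\tO(n_3)+z .
\end{equation}
We take $z=E$ unless stated otherwise.

In the first kind set $t_1=t_2=t_3=0$, and call every clause {\em recent}. In the second kind set $t_1=(1+\ell^2)W$, $t_2=(1+2\ell^2)W$ and $t_3=t_2+W=T-2W$, and call recent the clauses born after $t_1$. The following is proved in Appendices~\ref{app_trap} and~\ref{app_memory}.

\begin{lemma}\label{lem_rare}
W.o.p., all but $\tO(n_3)$ steps of $(t_1,\tau]$ select a born clause that is selected at most $m$ times in this interval, and only $\tO(n_3)$ non-recent clauses are violated during $[t_2,\tau]$.
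\end{lemma}

Consequently (\ref{spread}) holds with ``$t$ ordinary'' replaced by ``$t\in(t_1,\tau]$'', and we use it in that form throughout Section~\ref{sec_evol}.

This already gives (R1) and (R2) in Proposition~\ref{prop}. Taking for $A_t$ the set of flipped variables, the number of reflips in $(t_1,\tau]$ is at most $12\ell^{18}n_2+\tO(n_3)<\ell^{20}n_2$. Next, consider the clauses violated during a block that starts at or after $t_2$. Those violated at its start number $O(\ell^3N/K)=O(W/\ell)$, by (R3). Those born in it number at most $(c+0.01)W$, by (\ref{conc2}). The others are revived or belong to $\mathcal O$, and number $\tO(n_2)$.

\section{Evolution of the number of violated clauses}
\label{sec_evol}

We now prove that w.o.p., for all $t_3\le s<s'\le\tau$,
\begin{equation}\label{drift}
U_{s'}-U_s=\sum_{s<t\le s'}\big(\eps-\delta_{t-1}\big)+\tO\big(h(s)\,n_2\big).
\end{equation}
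All estimates in this section hold w.o.p. Note that $n_3\le h(s)n_2$, and that $\delta_{t-1}\le4h(s)$ for $s<t\le\tau$.

\subsection{Exceptional clauses and the balance equation}

A reflip {\em touches} a born clause if it flips one of its variables at or after its birth. A clause is {\em exceptional} if it is recent and touched at least twice, or if it is not recent and is violated during $[t_2,\tau]$.

\begin{lemma}\label{lem_exc}
There are $\tO(n_3)$ exceptional clauses, and $\tO(n_3)$ steps of $(t_1,\tau]$ select one.
\end{lemma}

{\em Proof.} By Lemma~\ref{lem_rare} it suffices to count the recent clauses touched twice. The touched recent clauses number at most $y$, for a fixed $y=\tO(n_2)$ with $y\ge n_2$. We first show that they contain only $\tO(y)$ flipped variables.

Fix a set of at most $y$ candidates drawn after $t_1$ (any candidates, in the first kind). Given the batch sizes and the run up to $t_1$, each successive entry of their cores has been flipped by time $t_1$ with probability at most $2T/N$. By (\ref{conc1}) there are $\tO(y)$ such entries, except with probability $e^{-my}$. By (\ref{spread}), with $A_t$ the union of the cores and $z=my$, only $\tO(y)$ steps of $(t_1,\tau]$ flip a variable of these cores. By (\ref{entropy}) both bounds hold for all the sets at once. Each clause has just one variable outside its core, so the claim follows.

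Now let $A_t$ be the set of variables flipped by time $t$ that lie in a recent clause touched by time $t$. Then $|A_\tau|=\tO(n_2)$, and a second touch at step $t$ implies $i_t\in A_{t-1}$. By (\ref{spread}), the set $A'$ of variables flipped in second touches has size $\tO(n_3)$. Applying (\ref{spread}) to the set of variables flipped at least twice shows that $\tO(n_3)$ steps of $(t_1,\tau]$ are third or later flips. So $f_{(t_1,\tau]}(A')=\tO(n_3)$, and by the first inequality in (\ref{inc}) only $\tO(n_3)$ recent clauses meet $A'$. $\square$

A repair is {\em passive} if the repaired clause is not the selected one. We count the following events during $(s,s']$:
\begin{itemize}
\item $B$, the births;
\item $X$, the passive repairs of plain clauses through a hidden variable;
\item $X'$, the passive repairs, at first flips, of born clauses that are not plain;
\item $S$, the passive repairs of plain clauses through their birth variable;
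\item $V$, the revivals, at the second flip of a variable, of clauses that were plain just before its first flip and were repaired by that flip.
\end{itemize}

For a non-exceptional clause, every change of status other than a selection is in this list. Indeed, a violated born clause which is not plain has been touched. If it is not exceptional, it can then be repaired only by a first flip. Likewise, a revival of a non-exceptional clause is its only touch. The clause was therefore plain until it was repaired by a first flip, and the revival is the second flip of the same variable.

Each clause contributes at most once to each of $B,X,S,V$, and at most one in absolute value to $U_{s'}-U_s$. Lemma~\ref{lem_exc} thus gives
\begin{equation}\label{balance}
U_{s'}-U_s=B+V-(s'-s)-X-S+O(X')+\tO(n_3).
\end{equation}
Compensators are now taken with respect to the record. They are all $\tO(N/K)$, so by (\ref{conc2}) each count differs from its compensator by $\tO(n_3)$.

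\subsection{Accidental repairs}

Let $P_t$ be the number of plain clauses at time $t$. A selected clause that is not plain is either exceptional, or touched once and selected at most twice. So there are $\tO(n_2)$ such selections after $t_2$. Step $t$ is one of them with conditional probability $(U_{t-1}-P_{t-1})/U_{t-1}$. By the second inequality in (\ref{conc1}) and by (R3),
\begin{equation}\label{nonplain}
\frac KN\sum_{s<t\le s'}(U_{t-1}-P_{t-1})=\tO\big(h(s)n_2\big).
\end{equation}

Condition on the record, $a_t$ and $i_t$, and apply Lemma~\ref{lem_law} to the clauses other than $a_t$. At a first flip, each plain clause contains $i_t$ with probability $(K/N)(1+\tO(1/K))$. Any other born clause contains it with probability at most $K/(N-T)$, by symmetry between the variables never flipped. At each of the $\tO(n_2)$ reflips, a plain clause has $i_t$ as a hidden variable with probability at most $K/(N-T)$. With (\ref{nonplain}), we obtain
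\begin{equation}\label{resX}
X=\sum_{s<t\le s'}\delta_{t-1}+\tO\big(h(s)n_2\big),\qquad X'=\tO\big(h(s)n_2\big).
\end{equation}

\subsection{Repairs of siblings}

The clauses born at one first flip form a {\em family}, called small if it has at most $D$ members. The other families contribute at most $2E$ to $S$. Consider a step that contributes to $S$ for a small family, while $a_t$ is not a plain member of that family. This step is a reflip and touches $a_t$ if $a_t$ is recent. There are two possibilities.

If $a_t$ is not plain, then it is exceptional, which accounts for $\tO(n_3)$ steps. If $a_t$ is plain, then $i_t$ is one of its hidden variables, and also the birth variable of a plain clause. By Lemma~\ref{lem_law} this has conditional probability at most $U_{t-1}/(N-T)\le8h(s)/K$, and accounts for $\tO(h(s)n_2)$ steps. Each of these steps contributes at most $D$.

When $a_t$ is a plain member of a small family, let $g_t$ be the number of other members that are plain at time $t-1$. Otherwise let $g_t=0$. The birth variable of $a_t$ is chosen with probability exactly $1/K$. Applying (\ref{conc2}) to the increments divided by $D$ gives
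\begin{equation}\label{Sg}
S=\frac1K\sum_{s<t\le s'}g_t+\tO\big(h(s)n_2\big).
\end{equation}

The sum counts the unordered pairs, within small families, of which one member is selected during $(s,s']$ while both are plain. No pair is counted twice. Compare it with the number $\Pi$ of all pairs within the small families born during $(s,s']$. A pair that is counted by only one of the two contains a clause that is plain at time $s$ or $s'$, or a clause counted by $X$ or $S$. Clauses counted by $S$ are touched, so $S=\tO(n_2)$. Hence
\[
\Big|\sum g_t-\Pi\Big|\le D\,(U_s+U_{s'}+X+S)=\tO\big(h(s)N/K\big).
\]
No candidate is discarded at a first flip, so the family size $\nu$ is Poisson with mean $c$. The mean of $\binom\nu2\mathbf 1_{\nu\le D}$ is $c^2/2+O(K^{-2})$. All but $\tO(n_2)$ steps are first flips, so (\ref{conc2}) gives $\Pi=c^2(s'-s)/2+\tO(n_2)$. Since $c^2-1=\tO(h(s))$, we conclude that
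\begin{equation}\label{resS}
S=\frac{s'-s}{2K}+\tO\big(h(s)n_2\big).
\end{equation}

\subsection{Cancellation between discards and revivals}

For a reflip $t$, let $u=u(t)$ be the previous flip of $i_t$, and put $p_t=e^{-K(t-u)/N}$. All but $\tO(n_2)$ of the steps between $u$ and $t$ flip a variable that is flipped just once in the frame. Consider a uniform subset of size $K-O(1)$ of a ground set of $N-O(T)$ variables, which is required to avoid $t-u+\tO(n_2)$ given elements of the ground set. Since $KT/N=\tO(1)$, it does so with probability
\begin{equation}\label{avoid}
\big(1+\tO(1/K)\big)\,p_t .
\end{equation}

Take a candidate at step $t$. With probability $1-\tO(1/K)$, none of its $K-1$ other variables has been flipped twice. In that case it is discarded if and only if none of them was flipped during $(u,t)$. Indeed, if none was, then $\sigma_{u-1}$ violates it. Conversely, an earlier violation must precede $u$, so any of them flipped during $(u,t)$ would have been flipped twice. By (\ref{avoid}) the discard probability is $p_t+\tO(1/K)$, and
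\begin{equation}\label{resB}
B=c\,(s'-s)-c\sum_{\text{reflips }t\in(s,s']}p_t+\tO(n_3).
\end{equation}

Now let $t$ be a second flip, and $b$ a clause that was plain at time $u-1$ and repaired at step $u$. Between $u$ and $t-1$ it is satisfied through $i_t$, so its record gives no new information. By Lemma~\ref{lem_law}, its hidden variables other than $i_t$ are uniform among the variables not flipped from its birth to time $u$. Call $b$ {\em ready} if it has no birth variable, or if that variable has the same value at times $u-1$ and $t$. Only ready clauses can be revived at $t$. A ready clause is revived exactly when $\sigma_t$ and $\sigma_{u-1}$ agree on its other hidden variables, which has probability (\ref{avoid}).

Let $w_t$ be the number of ready clauses, with $w_t=0$ for third and later flips. These clauses are touched, and each is counted once. So $\sum w_t=\tO(n_2)$ and
\begin{equation}\label{Vw}
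V=\sum_{\text{reflips }t\in(s,s']}p_t\,w_t+\tO(n_3).
\end{equation}

Reflips with $u\le t_2$ occur only in the second kind. They have $p_t\le e^{-\ell^4}$, and are negligible in (\ref{resB}) and (\ref{Vw}). For the others, $a_u$ is exceptional in only $\tO(n_3)$ cases. If it is not, then $t$ is its only touch, so $t$ is a second flip and $a_u$ is ready. The selected clauses $a_u$ therefore contribute $\sum p_t+\tO(n_3)$ to (\ref{Vw}).

The remaining ready clauses were repaired passively. Cut $(t_2,T]$ into $\tO(1)$ intervals of length at most $\lceil N/K\rceil$, and consider the one starting at $r$. As in the derivation of (\ref{resX}), it contains $\tO(h(r)N/K)$ passive repairs of plain clauses through a hidden variable. Let $A_t$ be the set of variables flipped in these repairs up to time $t$. By (\ref{spread}), only $\tO(h(r)n_2)$ of them are flipped again. By Lemma~\ref{lem_deg}, those are hidden variables of $\tO(h(r)n_2)$ clauses. If $r>s$ then $h(r)\le h(s)$. If $r\le s$, the corresponding weights satisfy $p_t\le3e^{-K(s-r)/N}$, so that $h(r)p_t\le3h(s)$. In both cases the interval contributes $\tO(h(s)n_2)$ to (\ref{Vw}). Altogether
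\begin{equation}\label{resBV}
B+V=c\,(s'-s)+(1-c)\sum_{\text{reflips }t\in(s,s']}p_t+\tO\big(h(s)n_2\big)=c\,(s'-s)+\tO\big(h(s)n_2\big).
\end{equation}
Inserting (\ref{resX}), (\ref{resS}) and (\ref{resBV}) into (\ref{balance}) proves (\ref{drift}).

\subsection{Integration of the evolution equation}

Put $\gamma=K/N$ and $e_u=\delta_u-\delta_{u-1}-\gamma(\eps-\delta_{u-1})$. For $t_3<t\le\tau$, equation (\ref{drift}) says that $R_s=\sum_{s<u\le t}e_u=\tO(h(s)/K)$ for $t_3\le s<t$. Solving the linear recursion and summing by parts,
\[
\delta_t-\eps=(1-\gamma)^{t-t_3}(\delta_{t_3}-\eps)+(1-\gamma)^{t-t_3-1}R_{t_3}+\gamma\sum_{t_3<s<t}(1-\gamma)^{t-s-1}R_s .
\]
As $(1-\gamma)^{t-s}h(s)\le h(t)$ and $\gamma T=\tO(1)$, the last two terms are $\tO(h(t)/K)$. In the first kind, $\delta_0=c+\tO(K^{-2})$ by (\ref{conc2}), and the first term equals $c_Ke^{-Kt/N}+\tO(K^{-2})$. In the second kind, $t-t_3>W$ in the last block, and the first term is $\tO(e^{-\ell^4})$. This completes the proof of Proposition~\ref{prop}.

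\section{The metastable plateau}
\label{sec_plateau}

\subsection{Many runs from the same configuration}

After a long time, no part of the formula can be regarded as unexplored. We therefore need a statement that holds for all starting configurations at once, whereas Proposition~\ref{prop} is too weak for a union bound over $2^N$ of them. We amplify it by launching many runs from the same configuration. This is the multi-instance argument used for algorithms with advice, see e.g.~\cite{cglq}.

Given a formula $\Phi$ and a configuration $\sigma$, run the procedure from $\sigma$ up to the time $\tau$ defined with the constant $h=|c-1|+1/K$. Call the run {\em bad} if the conclusion of Proposition~\ref{prop}(b) fails, which requires $\tau>T-W$. Let $p(\Phi,\sigma)$ be the probability of a bad run.

\begin{proposition}\label{prop_all}
With high probability, $p(\Phi,\sigma)<e^{-E/8}$ for all $\sigma$.
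\end{proposition}

{\em Proof.} Fix $\sigma$, and perform $R=K^6$ independent runs from it on the same formula. Call a run {\em separated} if, for each earlier run, there is a set of at least $W/2$ variables that the earlier run never flips, and on which the present run differs from $\sigma$ at all times of $[W,\tau]$.

Let $\Phi$ be good, and let $F$ be the set of at most $T$ variables flipped by an earlier run. Any $z$ clauses with at least $0.1K$ variables in $F$ contain at most $T+0.9Kz$ variables. Hence there are at most $20T/K$ such clauses, and the present run selects them $\tO(n_2)$ times. The number of steps of its first block that flip a variable of $F$ thus has compensator at most $0.11W$. By (\ref{conc1}) it is at most $W/4$, except with probability $e^{-0.03W}$. If $\tau>W$, at least $3W/4-\tO(n_2)\ge W/2$ variables outside $F$ are then flipped in the first block and never again up to $\tau$.

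Suppose that $p(\Phi,\sigma)\ge e^{-E/8}$. Given the earlier runs, each run is bad and separated with probability at least $e^{-E/8}-Re^{-0.03W}\ge e^{-E/8}/2$. Let $\mathcal B$ be the event that all $R$ runs are bad and separated, and that each satisfies $\mathcal X$. We have shown that
\begin{equation}\label{quenched}
\mathrm{Prob}[\mathcal B\mid\Phi]\ge2^{-R}e^{-RE/8}\qquad\text{if $\Phi$ is good and }p(\Phi,\sigma)\ge e^{-E/8}.
\end{equation}

We now bound the probability of $\mathcal B$ in the Poisson ensemble. Condition on the runs preceding a given one, on its first $W$ steps, and on the list $\mathcal O$ of clauses violated so far. If these data are compatible with $\mathcal B$, then $|\mathcal O|\le K^6N$. The rest of the formula is a Poisson process on the clauses satisfied by all the configurations visited so far. The run therefore continues as a frame of the second kind, with one change: candidates violated at some time in an earlier run are discarded too.

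Let $\mu_t$ be the mean number of these additional discards at step $t$. The probability of any possible continuation, specified by its steps and born clauses, is its probability in the frame multiplied by $\exp\sum_t\mu_t$. For a separated continuation, a clause violated both by $\sigma_t$ and in an earlier run must avoid the corresponding set of $W/2$ variables. Hence
\[
\sum_t\mu_t\le c\,TR\Big(1-\frac W{2N}\Big)^{K-1}\le c\,TR\,e^{-\ell^4/3}\le\frac E4 .
\]
By Proposition~\ref{prop}(b), a frame is bad and satisfies $\mathcal X$ with probability at most $e^{-E/2}$. Each run thus costs a factor $e^{-E/4}$, and $\mathrm{Prob}[\mathcal B]\le e^{-RE/4}$.

Since $RE=KN$, comparison with (\ref{quenched}) shows that $\Phi$ is good with $p(\Phi,\sigma)\ge e^{-E/8}$ with probability at most $2^Re^{-KN/8}$. This remains exponentially small after summing over $\sigma$ and returning to fixed $M$. $\square$

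\subsection{Trajectory and resolution time}

{\em Proof of Theorem~\ref{th2}.} Take $C_1=C_0+1$. With high probability the formula is good, and the first frame satisfies Proposition~\ref{prop}(a). By Proposition~\ref{prop_all} and the Markov property, we may also assume that none of the segments of the run starting at the times $jW$, $1\le j\le e^{N/K^6}$, is bad. Indeed $e^{N/K^6-E/8}\to0$.

Suppose that (R1), (R2) or (\ref{traj}) fails for the first time at some $t\le\min(T_{res},e^{N/K^6})$. As (\ref{traj}) implies (R3), the run is regular before $t$. If $t\le T$, this contradicts Proposition~\ref{prop}(a). Otherwise, consider the segment of $J$ blocks whose last block contains $t$. It starts at a time at least $W$, after which $h$ is constant, and it is not stopped before $t$. In its last block, (R1) and (R2) mean the same for the segment as for the whole run. Moreover $c_Ke^{-Kt/N}\le h/K$. The segment is therefore bad, a contradiction. $\square$

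{\em Proof of Theorem~\ref{th1}.} For $c>\ell^3$ the result of~\cite{chh} quoted above applies. Let $c\le\ell^3$, and choose $C$ so that $|\eps|\ge\ell^{C_1+1}/K^2$. With $v=Kt/N$, we have $h(t)\le|\eps|+2/K+e^{-v}$. So (\ref{traj}) gives
\[
|\delta_t-\eps-c_Ke^{-v}|\le\eta\,(|\eps|+e^{-v}),\qquad\eta=3/\ell .
\]
If $\eps>0$, this keeps $\delta_t$ positive, and $T_{res}>e^{N/K^6}$. If $\eps<0$, then $\delta_t\ge0$ forces $(c_K+\eta)e^{-v}\ge(1-\eta)|\eps|$, so that the run ends in linear time. At $t=T_{res}$ we also have $(c_K-\eta)e^{-v}\le(1+\eta)|\eps|$. Hence $KT_{res}/N=\ln(c_K/|\eps|)+O(\eta)$, as claimed. $\square$

\section{Conclusion and perspectives}
\label{sec_conclu}

For large $K$, the relaxation and metastable regimes of RandomWalkSAT are separated by a window of relative width $\tO(K^{-2})$ around $(2^K/K)(1+1/(2K))$. The shift from the Markovian value has a single cause: clauses broken by the same flip can be repaired together when that flip is undone.

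Several questions remain. The constant $K_0$ is very large, and nothing is proved here for small $K$ or about the resolution time inside the window. The exponent $N/K^6$ has not been optimized, and we do not determine the barrier height near the threshold. The calculation of Section~\ref{sec_evol} keeps the clauses touched by at most one reflip. It is natural to expect that keeping those touched by $r$ reflips would give the term of order $K^{-r}$, but we have not carried this out.

\appendix

\section{Expansion and degrees}
\label{app_static}

{\em Good formulas.} The degree of a variable is binomial with bounded mean, so the degree condition holds with high probability. For the other condition, put $x=Kz/N\le\beta$, and expose the $Kz$ variables of $z$ given clauses one at a time. Each repeats an earlier one with probability at most $2x$. The probability that some $z$ clauses contain fewer than $0.95Kz$ variables is thus at most
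\[
\binom Mz2^{Kz}(2x)^{Kz/20}\le\Big[e\,c\,4^Kx^{-1}(2x)^{K/20}\Big]^z\le x^z
\]
for $K$ large. The sum over $1\le z\le\beta N/K$ tends to zero.

In a good formula, the cores of any $z\le\beta N/K$ clauses contain at least $\lceil0.9K\rceil z$ variables. By Hall's theorem, such a set of clauses has a {\em matching}: disjoint subsets of their cores, each of size $\lceil0.9K\rceil$. This property is taken from~\cite[Lemma 2.3]{cf}. For every set of candidates and members of $\mathcal O$ that has a matching we fix one, as a function of its cores only.

{\em Proof of Lemma~\ref{lem_deg}.} The number of candidates is Poisson with mean at most $cT+cN/K$, and (\ref{conc2}) gives the first claim. A batch size $\nu$ satisfies $\mathbb E\exp(\nu\mathbf 1_{\nu>D})\le1+e^{-D}\,\mathbb Ee^{2\nu}\le1+e^{-D/2}$. The second claim thus fails with probability at most $\exp(Te^{-D/2}-2E)\le e^{-E}$. For the third, condition on the batch sizes. Each of at most $2\ell^3TK$ successive entries lies in $A$ with probability at most $2|A|/N$, so the compensator is at most $12\ell^9|A|$. Apply (\ref{conc1}) with $z=D|A|/2+2E$, and sum over $A$. The failure probability is at most $(1+e^{-D/2})^Ne^{-2E}\le e^{-E}$. $\square$

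\section{Absence of traps}
\label{app_trap}

The idea that private variables prevent the walk from lingering on a set of clauses goes back to~\cite{ab,cffkv,cf}. We need a quantitative version.

Fix $s\le r$ as in the definition of ordinary steps, with $s\ge W$ in the second kind. Call a clause {\em heavy} if it is selected more than $m$ times during $(r,\tau]$. Let $y(r)$ be the number of old clauses violated at some time of $[r,\tau]$. Let $x(r)$ be the number of steps of $(r,\tau]$ that select an old or heavy clause. All other steps of $(r,\tau]$ are ordinary.

\begin{lemma}\label{lem_trap}
There is $x_0=\tO(n_3)$ such that, w.o.p., $y(r)\le\beta N/(2K)$ implies $x(r)\le\max(m\,y(r),x_0)$.
\end{lemma}

{\em Proof.} Suppose that $x=x(r)>\max(m\,y(r),x_0)$, and let $Z^*$ be the set of old or heavy clauses selected in $(r,\tau]$. Then $|Z^*|\le y(r)+x/m\le2x/m$. The number of heavy clauses is also at most the number $\tO(n_2)$ of reflips. So $|Z^*|\le\beta N/K$, and $Z^*$ has a matching.

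Condition on the array. Fix a value of $x$, and a set $Z$ of at most $2x/m$ candidates and members of $\mathcal O$ that has a matching. A $Z$-step is a step of $(r,\tau]$ with $a_t\in Z$. {\em Mark} a step of $(r,\tau]$ in either of two cases:
\begin{itemize}
\item it is a $Z$-step, and $i_t$ is not matched to $a_t$;
\item it is not a $Z$-step, and $i_t$ was flipped by an earlier $Z$-step.
\end{itemize}

On the event that $Z^*=Z$ and $x(r)=x$, steps of the second type are ordinary, and $Z$-steps flip at most $x$ variables. By (\ref{expo}) the compensator of the number of marks is then at most $0.1x+2mDx/K+\tO(n_3)$. This is at most $0.11x$ if $x_0$ is $n_3$ times a large enough power of $\ell$.

On the same event there are many marks. Consider an unmarked $Z$-step which is not the last selection of its clause. Its variable must be flipped again before that clause is selected again. The next flip of this variable is made through another clause, and is marked, because matched sets are disjoint. This correspondence is injective. So the number of marks is at least the number of unmarked $Z$-steps minus $|Z|$. It is also at least the number of marked $Z$-steps. Hence it is at least $(x-|Z|)/2\ge0.49x$.

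By (\ref{conc1}) the event has probability at most $e^{-0.27x}$. By (\ref{entropy}) there are $e^{O(x/\ell)}$ choices of $Z$. Summing over $Z$ and over $x>x_0$ proves the lemma. $\square$

In the first kind there are no old clauses, and Lemma~\ref{lem_trap} with $r=0$ proves Lemma~\ref{lem_rare}.

\section{Loss of memory}
\label{app_memory}

Consider a frame of the second kind, and let $s\ge W$ be a multiple of $W$.

\begin{lemma}\label{lem_mem}
There is $y_0=\tO(n_3)$ such that, w.o.p., $y(r+W)\le\max(y(r)/2,\,y_0)$ for every multiple $r\ge s$ of $W$ with $r+W\le\tau$.
\end{lemma}

{\em Proof.} We take $y_0\ge x_0$ equal to $n_3$ times a large enough power of $\ell$. Suppose that the bound fails, and put $y=\min\big(y(r+W),\lfloor\beta N/(4K)\rfloor\big)\ge y_0$. Choose a set $Y$ of $y$ old clauses, each violated at some time of $[r+W,\tau]$. Let $Q$ be the set of their matched variables, so that $0.9Ky\le|Q|\le Ky$. Let $Q^-\subseteq Q$ consist of those whose matched literal is false at time $r$. The concentration bounds below are applied with $z=my$. By (\ref{entropy}), they hold simultaneously for all choices of $y\ge y_0$ and $Y$.

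{\em Few variables of $Q$ are flipped twice.} We claim that, during $(r,\tau]$, at most $0.1Ky$ variables of $Q$ are flipped, and at most $4my$ are flipped twice. If $y=\lfloor\beta N/(4K)\rfloor$, this follows from $T\le0.1Ky$ and from the bound $\tO(n_2)$ on reflips. Otherwise $y=y(r+W)$, so $y(r)\le2y\le\beta N/(2K)$, and Lemma~\ref{lem_trap} gives $x(r)\le2my$. Then (\ref{spread}) with $A_t=Q$ shows that $\tO(y)$ steps of $(r,\tau]$ flip a variable of $Q$. Apply (\ref{spread}) again, with $A_t$ the set of variables of $Q$ flipped during $(r,t]$. The number of repeated flips in $Q$ is at most
\[
2my+\tO(y/K)+\tO(n_3)+my\le4my,
\]
which proves the claim.

A variable of $Q$ that is not flipped during $(r,\tau]$ lies in $Q^-$, because its clause is violated at some time of this interval. So, throughout the interval, at least $0.8Ky$ variables of $Q^-$ have not been flipped since $r$.

{\em Many steps select plain clauses.} During the block $(r,r+W]$, at least $(c-0.1)W$ clauses are born at first flips, by (\ref{conc2}). By (R2), at most $0.2W+\sqrt N$ other clauses are violated in the block. At least $W-\tO(n_2)$ distinct clauses are selected in it. Only $\tO(n_2)$ born clauses contain a reflipped variable, and any other clause born at a first flip is plain whenever it is violated. Hence at least $W/2$ steps of the block select a plain clause born after $r$.

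{\em Many variables of $Q$ are flipped twice.} Add to the record everything that happened up to time $r$. For a fixed $Y$, this determines $Q^-$. By Lemma~\ref{lem_law}, a step that selects a plain clause born after $r$ flips any given variable not flipped since $r$ with probability at least $(1-1/K)/N$. The number of steps of the block that flip a variable of $Q^-$ for the first time since $r$ therefore has compensator at least
\[
\frac W2\Big(1-\frac1K\Big)\frac{0.8Ky}N\ge0.39\,\ell^4y .
\]
By (\ref{conc1}), at least $0.1\,\ell^4y$ variables of $Q^-$ are flipped during the block. Each such flip satisfies a clause of $Y$ that is violated at some time of $[r+W,\tau]$, so the variable is flipped again. This contradicts the bound $4my=4\ell^2y$. $\square$

Since $y(s)\le N$ on $\mathcal X$, applying the lemma to $\ell^2$ consecutive blocks gives $y(s+\ell^2W)\le y_0$. For $s=W$ the old clauses are the members of $\mathcal O$. We get $y(t_1)\le y_0$, and Lemma~\ref{lem_trap} with $r=t_1$ yields the first assertion of Lemma~\ref{lem_rare}. For $s=t_1$ the old clauses are the non-recent ones, and $y(t_2)\le y_0$ is the second assertion.

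\end{document}
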